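# The Loss of Convexity of Potential Gauge Functions on Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\varphi$ be a permutation invariant concave barrier function of the positive orthant of $\mathbb R^n$, and suppose that the potential $(t/\varphi(x))^p$ is convex on a slice $\langle b,x\rangle=1$, with $b>0$. We ask which exponent makes the corresponding function of the eigenvalues convex on the slice $\operatorname{tr}(BA)=1$ of the positive definite cone, where $B$ has the eigenvalues $b$. The exponent $p$ always suffices if and only if $n=2$ or $B$ is scalar; this corrects a theorem of Barbara and Crouzeix. In general $p-1$ must be multiplied by a factor which we determine for each $B$ up to absolute constants, and whose supremum over $B$ is $n/2+O(1)$.

*Key Words:* Concave barrier function, potential gauge function, spectral function, divided difference.

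## 1 Introduction

By a theorem of Davis [7], a convex symmetric function of $n$ variables remains convex when it is evaluated at the eigenvalues of a symmetric matrix. The multiplicative potentials of interior point methods are more delicate: they are convex on a slice of the cone, and only when their exponent is large enough. For the geometric mean the threshold is $n$, see Imai [10] and Crouzeix, Ferland and Schaible [6].

Barbara and Crouzeix [3] built such potentials from arbitrary concave gauge functions. Their Theorem 10.1(ii) states that, for a symmetric barrier function, convexity or quasiconvexity of the potential passes from the slice $\langle b,x\rangle=1$ to the matrix slice $\operatorname{tr}(BA)=1$. Its proof uses the invariance of the first slice under permutations, which holds only when $B$ is a multiple of the identity. This suggests a question: *by how much must the exponent be raised when one passes from vectors to matrices?*

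We answer it for the positive orthant and positive definite $B$. The exponent $p$ has to be replaced by $1+\kappa(b)(p-1)$, where:

- $\kappa(b)=1$ exactly when $n=2$ or $B$ is scalar, so the statement in [3] fails for every other $B$;
- an explicit function of $b$ gives $\kappa(b)$ up to absolute constants;
- for $n\ge3$, the supremum of $\kappa(b)$ lies between $\lfloor n/2\rfloor+1$ and $n/2+95$.

If the potential is convex on all bounded slices at once, the factor 3 suffices in every dimension.

The general transfer theorems known to us, from Davis [7] and Lewis [12] to the recent work of Voss et al. [14], concern properties such as convexity and monotonicity. Quantitative transfers are known for particular functions, notably the Schatten norms (Ball, Carlen and Lieb [1]; see also [11]). We know of no earlier estimate of $\kappa$. Two of our tools are borrowed: the second order formula for spectral functions of Lewis and Sendov [13], and the logarithmic cut-off behind the local flexibility lemma of Gromov [9] and Bär and Hanke [2].

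Section 2 defines $\kappa$ and states the main theorem. Section 3 estimates the divided differences of a barrier function and settles the case $n=2$. Upper bounds are proved in section 4, and barriers with a large loss are constructed in section 5. Section 6 completes the proof and gives examples.

We fix the following notation. We take $n\ge2$ and $K=[0,+\infty)^n$, and $e_1,\dots,e_n$ is the canonical basis. Matrices are real symmetric, and $\lambda(A)$ is the vector of eigenvalues of $A$. The convex hull of the permutations $\sigma b$ of a vector $b$ is denoted by $\Pi(b)$. By Schur's theorem, it contains the diagonal of every matrix with eigenvalues $b$; for this and for Cauchy's interlacing theorem see [4].

For a list $c_1\le\dots\le c_r$ with mean $\bar c$, we put
$$s(c)=c_r-c_1,\qquad V(c)=\sum_i(c_i-\bar c)^2,\qquad U(c)=\sum_{k\le r/2}(c_{r+1-k}-c_k)^2 .$$
Then $V\le U\le 2V$; for the first inequality, compare the $c_i$ with a median. Moreover $U=2V$ when the list is symmetric about its mean.

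## 2 Potential Gauge Functions and the Loss Factor

A *symmetric barrier* is a continuous, concave, positively homogeneous and permutation invariant function $\varphi$ on $K$, positive in the interior and zero on the boundary. Its *lift* $\hat\varphi(A)=\varphi(\lambda(A))$ is concave on the positive semidefinite cone [3, Theorem 5.1]. Such lifts are symmetric anti-norms in the sense of Bourin and Hiai [5].

Let $0<m=b_1\le\dots\le b_n=M$, let $B$ have the eigenvalues $b$, and set
$$\Omega_b=\{x\in \operatorname{int}K:\langle b,x\rangle=1\},\qquad W_B=\{A\succ0:\operatorname{tr}(BA)=1\}.$$
Given $p>1$, a positive function $g$ *has exponent $p$* on a convex set $C$ if $(t/g(x))^p$ is convex on $C\times(0,+\infty)$.

*Definition 2.1: The loss factor $\kappa(b)$ is the least $\kappa\ge1$ with the following property: for every $p>1$ and every symmetric barrier $\varphi$ having exponent $p$ on $\Omega_b$, the lift $\hat\varphi$ has exponent $1+\kappa(p-1)$ on $W_B$.*

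By orthogonal invariance, this depends on $b$ only. Let $b^+$ be the list of the entries of $b$ greater than $M/2$, and let $S$ be the sum of the other entries. For non constant $b$, set
$$R(b)=\frac{V(b)}{s(b)^2}+\frac{V(b^+)}{(s(b^+)+S)^2}\ \ge\ \frac12 .$$

*Theorem 2.1: Let $b\in\operatorname{int}K$.*

i) *$\kappa(b)=1$ if and only if $n=2$ or $b$ is constant.*

ii) *If $n\ge3$ and $b$ is not constant, then*
$$\frac{U(b)}{s(b)^2}+\Big(\frac{M+m}{2M}\Big)^2\ \le\ \kappa(b)\ \le\ 1+\frac{2V(b)}{s(b)^2}\Big(\frac Mm\Big)^2 .$$

iii) *If $n\ge3$, then $\lfloor n/2\rfloor+1\le\sup_b\kappa(b)\le n/2+95$.*

iv) *If $b$ is not constant, then $R(b)/5\le\kappa(b)\le3600\,R(b)$.*

For lists symmetric about their mean, the ratio of the two bounds in (ii) tends to 1 as $M/m\to1$. The proof of the theorem is completed in section 6. We begin with two reformulations; the first assertion below is essentially Theorem 9.2 of [3].

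*Lemma 2.1: Let $g$ be positive on a convex set $C$, and let $p>1$, $q>0$. The function $f=t^p/g(x)^q$ is quasiconvex on $C\times(0,+\infty)$ if and only if $g^{q/p}$ is concave. It is convex if and only if $g^{q/(p-1)}$ is concave.*

*Proof:* The level sets of $f$ are the sets $\{0<t\le c\,g^{q/p}\}$, which gives the first assertion. Put $G=g^{q/(p-1)}$, so that $f=t^pG^{1-p}$. The function $t^pu^{1-p}$ is convex, and decreasing in $u$; hence $f$ is convex if $G$ is concave. Conversely, if $f$ is convex, then so is the set $\{f\le t\}=\{0<t\le G\}$. □

Thus $\kappa(b)>1$ contradicts both the convex and the quasiconvex parts of [3, Theorem 10.1(ii)].

We call a point *regular* for a function if the function has a second order expansion there. For a convex or concave function almost every point is regular, by Alexandrov's theorem.

*Proposition 2.1: Let $g$ be positive, concave and positively homogeneous on an open convex cone $C$ of a Euclidean space, and let $\ell$ be a linear form which is positive on $C$. Set $\alpha=p/(p-1)$, $F=-\ln g$ and $Q(h)=F''(x)[h,h]-F'(x)[h]^2$. The following statements are equivalent.*

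i) *$g$ has exponent $p$ on $C\cap\{\ell=1\}$.*

ii) *$G=g^\alpha\ell^{1-\alpha}$ is concave on $C$.*

iii) *At every regular point $x$,*
$$(p-1)\,Q(h)\ \ge\ \Big(F'(x)[h]+\frac{\ell(h)}{\ell(x)}\Big)^2\quad\text{for all }h. \tag{1}$$

iv) *Inequality (1) holds for almost every $x$.*

*Proof:* The function $G$ is the positively homogeneous extension of the restriction of $g^\alpha$ to the slice. So (i) and (ii) are equivalent by Lemma 2.1. At a regular point,
$$G''[h,h]=-\alpha G\,\Big\{Q(h)-\frac1{p-1}\Big(F'[h]+\frac{\ell(h)}{\ell(x)}\Big)^2\Big\},$$
so (ii) implies (iii), which implies (iv).

Finally, $G$ is a smooth function of $(g,\ell)$, increasing in $g$. Locally it is therefore the sum of a concave function and a quadratic form. Its distributional Hessian is then a measure with negative semidefinite singular part, and its density is the pointwise Hessian [8, sections 6.3 and 6.4]. Hence (iv) implies (ii). □

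By homogeneity, $F'[x]=-1$ and $F''[x,h]=-F'[h]$. So both sides of (1) are unchanged when a multiple of $x$ is added to $h$, and
$$\min_{k\in h+\mathbb Rx}\Big\{pF''[k,k]-\frac{\ell(k)^2}{\ell(x)^2}\Big\}=\alpha\Big\{(p-1)Q(h)-\Big(F'[h]+\frac{\ell(h)}{\ell(x)}\Big)^2\Big\}. \tag{2}$$

If $\ell$ is a convex combination of positive forms $\ell_k$, then $\ell(h)/\ell(x)$ is a weighted mean of the ratios $\ell_k(h)/\ell_k(x)$. Consequently, a symmetric barrier with exponent $p$ on $\Omega_b$ has exponent $p$ on $\Omega_\beta$ for every $\beta\in\Pi(b)$.

From now on $F=-\ln\varphi$. Let $x$ be a regular point with distinct coordinates, let $X=\operatorname{diag}(x)$, and set
$$\Gamma_{ij}=\frac{\partial_iF(x)-\partial_jF(x)}{x_i-x_j}.$$
These numbers are nonnegative, because $F$ is convex and symmetric.

The eigenvalues of $X+H$ are $x_i+H_{ii}+\sum_{j\ne i}H_{ij}^2/(x_i-x_j)+O(\|H\|^3)$. So $X$ is regular for $-\ln\hat\varphi$. If $h$ denotes the diagonal of $H$, the first derivative is $F'[h]$ and the second is $F''[h,h]+\sum_{i\ne j}\Gamma_{ij}H_{ij}^2$, as in [13]. Let $d$ be the diagonal of $B$ and $D=\langle d,x\rangle$. For the lift and an exponent $P$, inequality (1) at $X$ reads
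$$(P-1)\Big(Q(h)+\sum_{i\ne j}\Gamma_{ij}H_{ij}^2\Big)\ \ge\ \Big(F'[h]+\frac{\langle d,h\rangle}{D}+\sum_{i\neq j}\frac{B_{ij}H_{ij}}D\Big)^2. \tag{3}$$

The map $\lambda$ is a submersion on the matrices with simple spectrum. Hence almost every $A\succ0$ is orthogonally similar to such an $X$, with $x_1>\dots>x_n$. To prove that $\hat\varphi$ has exponent $P$, it is therefore enough to check (3) for these $x$ and for *all* matrices $B$ with eigenvalues $b$.

## 3 Divided Differences and Matrices of Order Two

For fixed $i,j$, let $\beta'$ denote the vector $\beta$ with its entries $i$ and $j$ exchanged.

*Lemma 3.1: Let $\varphi$ be a symmetric barrier, $\beta\in K\setminus\{0\}$, and assume that $\varphi^\alpha\langle\beta,\cdot\rangle^{1-\alpha}$ is concave on $\operatorname{int}K$. Let $x$ be regular with $x_i>x_j$, and set*
$$v=e_i-e_j,\quad T=\tfrac12(x_i-x_j),\quad w=x-Tv,\quad u=F'(x)[v],\quad \eta=\frac{\langle\beta,v\rangle}{\langle\beta,w\rangle}.$$
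*Then*
$$(p-1)u\ \ge\ \eta T\Big(u+\frac{\eta}{1+\eta T}\Big), \tag{4}$$
$$\Gamma_{ij}\ \ge\ \frac{(\beta_i-\beta_j)^2}{2(p-1)\langle\beta,x\rangle\langle\beta',x\rangle}. \tag{5}$$

*Proof:* The function $G(t)=\varphi(w+tv)^\alpha(1+\eta t)^{1-\alpha}$ is concave. Put $a=\eta/(p-1)$. Since $\varphi(w+tv)$ is even and concave, the right derivative of $G$ at $0$ is at most $-aG(0)$. The tangent inequalities at $0$ and at $T$ give
$$G(T)\le(1-aT)\,G(0),\qquad G(0)\le\Big(1+\alpha uT+\frac{aT}{1+\eta T}\Big)G(T).$$
Hence $1-aT>0$. Multiplying the two inequalities and using $\eta+a=\alpha\eta$, we obtain
$$u\ \ge\ \frac{\eta^2T}{(p-1-\eta T)(1+\eta T)},$$
which is (4).

By symmetry the hypothesis also holds for $\beta'$, and this replaces $\eta$ by $-\eta$. Choose the sign for which $(p-2)\eta\le0$. Then $p-1-\eta T\le(p-1)(1-\eta T)$, so
$$\Gamma_{ij}=\frac u{2T}\ \ge\ \frac{\eta^2}{2(p-1)(1-\eta^2T^2)} .$$
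This is (5). □

For non constant $b$, define
$$E_{ij}=\inf\Big\{\frac{\langle\beta,x\rangle\langle\beta',x\rangle}{(\beta_i-\beta_j)^2}:\beta\in\Pi(b),\ \beta_i\ne\beta_j\Big\},\qquad \Sigma(B,x)=\frac4{D^2}\sum_{i<j}B_{ij}^2E_{ij}.$$

*Proposition 3.1: If $b$ is constant, then $\kappa(b)=1$. Otherwise $\kappa(b)\le1+\sup\Sigma(B,x)$, where $B$ runs over the matrices with eigenvalues $b$, and $x_1>\dots>x_n>0$.*

*Proof:* Let $\varphi$ have exponent $p$ on $\Omega_b$. Since $d\in\Pi(b)$, inequality (1) holds with $\ell=\langle d,\cdot\rangle$. If $B$ is scalar, this gives (3) with $P=p$. Otherwise $\Gamma_{ij}>0$ by (5), and the Cauchy–Schwarz inequality gives (3) with
$$P-1=p-1+\sum_{i\ne j}\frac{B_{ij}^2}{D^2\Gamma_{ij}}. \tag{6}$$
By (5), this is at most $(p-1)(1+\Sigma(B,x))$. □

*Corollary 3.1: If a symmetric barrier has exponent $p$ on $\Omega_b$ for every $b\in\operatorname{int}K$, then its lift has exponent $3p-2$ on $W_B$ for every $B\succ0$.*

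*Proof:* By passing to the limit, Lemma 3.1 applies to $\beta=e_i$. It gives $1/\Gamma_{ij}\le2(p-1)x_ix_j$. Since $B_{ij}^2\le d_id_j$, the sum in (6) is at most $2(p-1)$. □

*Proposition 3.2: If $n=2$, then $\kappa(b)=1$.*

*Proof:* We may assume $b_1<b_2$. Use the notation of Lemma 3.1 with $i=1$, $j=2$, and put
$$L=\langle b,w\rangle,\qquad \eta=(b_2-b_1)/L,\qquad c=(d_1-d_2)/L .$$
Then $|c|\le\eta$, $D=L(1+cT)$ and $4B_{12}^2=L^2(\eta^2-c^2)$.

Let $\zeta=u+c/(1+cT)$, and let $\zeta_-<\zeta_+$ be its values for $c=-\eta$ and $c=\eta$. Set $\rho=\max(\zeta_+,-\zeta_-)$. Inequalities (1) and (4), applied to both permutations of $b$, give
$$(p-1)Q(v)\ge\rho^2,\qquad (p-1)u\ge\eta T\rho .$$

In (3) we may take $h$ proportional to $v$. By the Cauchy–Schwarz inequality, (3) holds with $P=p$ provided that
$$\frac{\zeta^2}{Q(v)}+\frac Tu\,\frac{\eta^2-c^2}{(1+cT)^2}\ \le\ p-1 .$$
A direct computation gives the equality in
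$$\frac{\eta^2-c^2}{\eta(1+cT)^2}=\frac{2(\zeta_+-\zeta)(\zeta-\zeta_-)}{\zeta_+-\zeta_-}\ \le\ \frac{\rho^2-\zeta^2}{\rho}.$$
The inequality holds because the harmonic mean of $\zeta_+-\zeta$ and $\zeta-\zeta_-$ is at most that of $\rho-\zeta$ and $\rho+\zeta$. The quantity to be estimated is thus at most $(p-1)\{\zeta^2+(\rho^2-\zeta^2)\}/\rho^2=p-1$. □

## 4 Upper Bounds for the Loss Factor

In this section $b$ is not constant, $x_1>\dots>x_n>0$ and $\Sigma=\Sigma(B,x)$.

*Proposition 4.1: $\Sigma\le2(M/m)^2\,V(b)/s(b)^2$.*

*Proof:* Take a permutation $\beta$ of $b$ with $\beta_j-\beta_i=s(b)$. It gives $E_{ij}\le(M\sum_l x_l)^2/s(b)^2$. Moreover $D\ge m\sum_l x_l$ and $\sum_{i\ne j}B_{ij}^2\le\operatorname{tr}(B-\bar bI)^2=V(b)$. □

To remove the dependence on $M/m$, we let $\beta$ depend on $B$. Let $B^{(k)}$ be the principal submatrix with indices $k,\dots,n$. When $k$ is fixed, we denote its eigenvalues by $\mu_k\le\dots\le\mu_n$, and we put
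$$s_k=\mu_n-\mu_k,\qquad \beta^0=(d_1,\dots,d_{k-1},\mu_k,\dots,\mu_n).$$
The vector $\beta^0$ is the diagonal of a matrix orthogonally similar to $B$, so $\beta^0\in\Pi(b)$. Schur's theorem for $B^{(k)}$ and the rearrangement inequality give $\langle\beta^0,x\rangle\le D$. If $s_k=0$, then $B_{ij}=0$ for $k\le i<j$, and these terms of $\Sigma$ can be ignored.

*Lemma 4.1:*

i) *If $k\le i<j$ and $s_k>0$, then*
$$s_k^2E_{ij}\le(D+c+s_kx_i)(D+c+s_kx_j),\quad\text{where }\ c=\sum_{k\le l<i}(\mu_{l+1}-\mu_l)x_l\le s_kx_k .$$

ii) *For $\delta>0$, the terms $i<j$ of $\Sigma$ with $s_ix_i\ge\delta D$ have a sum at most $6(1+1/\delta)$.*

*Proof:*

i) In $\beta^0$, move $\mu_k$ to position $i$ and $\mu_n$ to position $j$, keeping the order of the other entries. Call the result $\beta$. For $k\le l<i$, the entry $l$ increases by $\mu_{l+1}-\mu_l$. The entry $j$ increases by at most $s_k$, and no other entry increases. The same holds for $\beta'$, with the entry $i$ in place of the entry $j$. Finally $\beta_j-\beta_i=s_k$.

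ii) Apply (i) with $k=i$, so that $c=0$. For the indices considered,
$$E_{ij}\le(1+1/\delta)\,x_i\,(D/s_i+x_j).$$
The matrix $C=B^{(i)}-\lambda_{\min}(B^{(i)})I$ satisfies $C^2\preceq s_iC$, hence $\sum_{j>i}B_{ij}^2\le s_id_i$. Also $B_{ij}^2\le d_id_j$. Therefore
$$\sum B_{ij}^2\,x_i\,(D/s_i+x_j)\le D^2+D^2/2 .\qquad\square$$

*Proposition 4.2: $\Sigma\le n/2+94$.*

*Proof:* Let $\delta=1/11$, and let $k$ be the first index with $s_kx_k<\delta D$. By Lemma 4.1(ii), the rows $i<k$ contribute at most 72. We may assume that $s=s_k>0$.

Let $C=(B^{(k)}-\mu_kI)/s$, and renumber the indices $k,\dots,n$ as $1,\dots,r$. Let $0=\varepsilon_1\le\dots\le\varepsilon_r=1$ be the eigenvalues of $C$, and $a_1,\dots,a_r$ its diagonal entries. Then $sx_1\le\delta D$ and $s\sum a_lx_l\le D$. Put
$$N=4\sum_{i<j}C_{ij}^2=2\sum(\varepsilon_l^2-a_l^2),\qquad \Delta=\frac r2-N=2\sum\varepsilon_l(1-\varepsilon_l)+2\sum\big(a_l-\tfrac12\big)^2\ge0 .$$

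Set $\varepsilon_{r+1}=1$, $x_{r+1}=0$ and $A_q=a_1+\dots+a_q$. We claim that
$$r\,\varepsilon_{q+1}\le10\Delta+16A_q\qquad(1\le q\le r). \tag{7}$$
Since $a+(a-\frac12)^2\ge\frac14$, we have $q/4\le A_q+\Delta/2$. Since $1-a+(a-\frac12)^2\ge\frac14$ and $\sum\varepsilon_l=\sum a_l$, we also have
$$\frac\Delta2\ \ge\ \varepsilon_{q+1}\Big\{\sum_{l>q}(1-\varepsilon_l)+\sum_l\big(a_l-\tfrac12\big)^2\Big\}\ \ge\ \varepsilon_{q+1}\Big(\frac r4-q\Big).$$
Thus $r\varepsilon_{q+1}\le2\Delta+4q$, and (7) follows.

The numbers $c$ of Lemma 4.1(i) are at most
$$\bar c=s\sum_{l=1}^r(\varepsilon_{l+1}-\varepsilon_l)x_l=s\sum_{q=1}^r\varepsilon_{q+1}(x_q-x_{q+1})\le\delta D .$$
Multiply (7) by $s(x_q-x_{q+1})$ and sum over $q$. This gives $r\bar c\le(10\delta\Delta+16)D$.

Let $y_i=(\bar c+sx_i)/D\le2\delta$. Then
$$s^2E_{ij}/D^2\le(1+y_i)(1+y_j)\le1+(1+\delta)(y_i+y_j).$$
Now $2N\le r$ and $\sum_{j\ne i}C_{ij}^2\le a_i$. So the remaining terms of $\Sigma$ have a sum at most
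$$N+(1+\delta)\Big(\frac{r\bar c}{D}+\frac{4s}{D}\sum a_ix_i\Big)\le N+(1+\delta)(10\delta\Delta+20)\le N+\Delta+22 .$$
Since $N+\Delta=r/2\le n/2$, the result follows. □

*Proposition 4.3: $\Sigma\le332+2916\,R(b)$.*

*Proof:* If $m>M/2$, use Proposition 4.1. Assume now that $m\le M/2$.

Let $1,\dots,k-1$ be the indices $i$ with $Mx_i>4D$, and put $\theta=d_1+\dots+d_{k-1}$. Then $\theta\le M/4$, and $k\le n$ because $\operatorname{tr}B\ge M$.

The largest eigenvalue of a positive semidefinite block matrix is at most the sum of those of its diagonal blocks. Hence $\lambda_{\max}(B^{(i)})\ge M-\sum_{l<i}d_l$. This has two consequences. First, the eigenvalues of $B^{(k)}$ satisfy $\mu_n\ge3M/4$. Second, for $i<k$ we have $s_i\ge\lambda_{\max}(B^{(i)})-d_i\ge3M/4$, so that $s_ix_i\ge3D$. By Lemma 4.1(ii), the rows $i<k$ contribute at most 8.

For $k\le i<j$ we have $s_kx_k\le4D$, and Lemma 4.1(i) gives $s_k^2E_{ij}\le81D^2$. If $s_k\ge M/4$, these terms have a sum at most $162\,V(b)/s_k^2\le2592\,V(b)/s(b)^2$, and we are done.

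Suppose that $s_k<M/4$. Then all the $\mu_l$ exceed $M/2$, and by interlacing $b_l\ge\mu_l$ for $l\ge k$. On the other hand $b_1+\dots+b_{k-1}\le\theta\le M/4$ by Schur's theorem. Therefore $b^+=(b_k,\dots,b_n)$, $k>1$ and $0<S\le\theta$. As $\sum_{l\ge k}(b_l-\mu_l)=\theta-S$, we get
$$V(\mu)\le2V(b^+)+2\theta^2,\qquad s(b^+)+S\le s_k+2\theta\le3\max(s_k,\theta).$$

For $k\le i<j$, let $\beta$ be obtained from $\beta^0$ by exchanging the entries $k-1$ and $i$. Then $\beta_j-\beta_i\ge M/4$. Since $\theta x_{k-1}\le D$, both $\langle\beta,x\rangle$ and $\langle\beta',x\rangle$ are at most
$$D+2Mx_{k-1}\le\frac{9MD}{4\theta}.$$
So we also have $\theta^2E_{ij}\le81D^2$. The remaining terms of $\Sigma$ thus have a sum at most
$$\frac{162\,V(\mu)}{\max(s_k,\theta)^2}\ \le\ 324+2916\,\frac{V(b^+)}{(s(b^+)+S)^2}.\qquad\square$$

## 5 Construction of Barrier Functions with a Large Loss

The number $\Gamma_{ij}$ is an average of second derivatives along a segment of length proportional to $|x_i-x_j|$. When several such segments have very different lengths, these averages can be adjusted one after the other.

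Fix $p>1$ and a non constant $b$. Let
$$\mathcal H=\Big\{x\in\operatorname{int}K:\sum x_i=n\Big\},\qquad \mathcal H_0=\Big\{h:\sum h_i=0\Big\}.$$
A function on $\mathcal H$ is extended to $\operatorname{int}K$ by $F(tx)=F(x)-\ln t$. Put
$$a_{F,x}(h)=\max_\sigma\Big|F'(x)[h]+\frac{\langle\sigma b,h\rangle}{\langle\sigma b,x\rangle}\Big| .$$

*Definition 5.1: $F$ is admissible if it is smooth and symmetric, tends to $+\infty$ at the boundary of $\mathcal H$, and satisfies $(p-1)Q(h)>a_{F,x}(h)^2$ for all $x\in\mathcal H$ and $h\in\mathcal H_0\setminus\{0\}$.*

In that case $e^{-F}$ is concave, since $Q\ge0$. It is a symmetric barrier, and it has exponent $p$ on $\Omega_b$ by Proposition 2.1.

*Example 5.1:* For $0<\gamma\le1$ and $q>0$, let
$$F_{\gamma,q}(x)=-\frac\gamma n\sum\ln x_i+\frac{1-\gamma}{q}\ln\sum x_i^{-q}.$$
The second term is convex [3, Proposition 4.3]. For $\beta\in\operatorname{int}K$ and $h\ne0$, we therefore have
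$$\frac{\langle\beta,h\rangle^2}{\langle\beta,x\rangle^2}<\sum\frac{h_i^2}{x_i^2}\le\frac n\gamma\,F_{\gamma,q}''[h,h].$$
By (2), $F_{\gamma,q}$ is admissible whenever $p\ge n/\gamma$.

The next lemma is an equivariant instance of local flexibility [9, section 2.2.7], [2, Theorem 1.2]. We include the short proof.

*Lemma 5.1: Let $F$ be admissible, $z\in\mathcal H$, $v\in\mathcal H_0\setminus\{0\}$ and $\varepsilon>0$. Assume that every permutation fixing $z$ sends $v$ to $\pm v$. Then there is an admissible $\tilde F$, equal to $F$ outside a prescribed neighbourhood in $\mathcal H$ of the orbit of $z$, such that*
$$\tilde F'(z)=F'(z),\qquad \tilde Q(v)=\frac{a_{F,z}(v)^2}{p-1}+\varepsilon\quad\text{at }z .$$

*Proof:* On $\mathcal H_0$, let $\Psi(h)=F'(z)[h]^2+a_{F,z}(h)^2/(p-1)$. This is the square of a seminorm, and admissibility at $z$ means that $F''(z)[h,h]>\Psi(h)$ for $h\neq0$.

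Write $h=tv+h'$ with $h'\perp v$. For every $\delta>0$,
$$\Psi(h)\le(1+\delta)\,t^2\,\Psi(v)+(1+1/\delta)\,\Psi(h').$$
So for $L$ large, the quadratic form $\Theta(h)=(\Psi(v)+\varepsilon)t^2+L\|h'\|^2$ exceeds $\Psi(h)$ for all $h\ne0$. The form $\psi(h)=\frac12(\Theta(h)-F''(z)[h,h])$ is invariant under the stabilizer of $z$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,+\infty)$. For $r,\delta\in(0,1)$, put
$$g(h)=\chi\big(\delta\ln(\|h\|/r)\big)\,\psi(h).$$
Then $g=\psi$ near 0, and $g=0$ for $\|h\|\ge r$. Moreover $g'=O(r)$ and $g''=\chi\,\psi''+O(\delta)$, with constants independent of $r$ and $\delta$.

Consider $F+g(\cdot-z)$ on the ball of radius $r$ about $z$. Its gradient is within $O(r)$ of $F'(z)$. Its Hessian is within $O(r+\delta)$ of a convex combination of $F''(z)$ and $\Theta$. Both of these forms exceed $\Psi$ by a fixed positive multiple of $\|h\|^2$. Hence the strict inequality of Definition 5.1 holds on the ball when $r$ and $\delta$ are small.

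Take $r$ so small that the balls about the points of the orbit of $z$ are disjoint, and extend the modification to them by symmetry. □

*Proposition 5.1: Let $F$ be admissible and $z\in\mathcal H$. Let $\{i_k,j_k\}$, $k=1,\dots,\nu$, be disjoint pairs of indices with $z_{i_k}=z_{j_k}$, and put $v_k=e_{i_k}-e_{j_k}$ and $a=a_{F,z}$. Let $B$ have eigenvalues $b$ and diagonal $d$, let $D=\langle d,z\rangle$, and let $h\in\mathbb R^n$ satisfy $a(h)>0$.*

*For every $\varepsilon>0$ there is an admissible $\tilde F$, equal to $F$ outside a prescribed neighbourhood in $\mathcal H$ of the orbit of $z$, such that every exponent $P$ of the lift of $e^{-\tilde F}$ on $W_B$ satisfies*
$$\frac{P-1}{p-1}\ \ge\ \frac{\big(F'(z)[h]+\langle d,h\rangle/D\big)^2}{a(h)^2}+\sum_{k=1}^\nu\frac{4B_{i_kj_k}^2}{D^2a(v_k)^2}-\varepsilon . \tag{8}$$
*In particular, $\kappa(b)$ is at least the right hand side of (8) with $\varepsilon=0$.*

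*Proof:* By symmetry $F'(z)[v_k]=0$, and $a(v_k)>0$ because $b$ is not constant. The right hand side of (8) is continuous in $z$. So we may assume that the only equalities between coordinates of $z$ are $z_{i_k}=z_{j_k}$. Adding a multiple of $z$ to $h$, we may also assume that $h\in\mathcal H_0$.

Fix $\delta>0$, and start from $F^0=F$ and $z^0=z$. We construct admissible functions $F^k$ and points $z^k=z^{k-1}+t_kv_k$ such that:

a) the only equalities between coordinates of $z^k$ are those of the pairs $k+1,\dots,\nu$;

b) $(z^k,(F^k)'(z^k))$ is as close as we please to $(z,F'(z))$;

c) for $F^k$ at $z^k$, we have $\Gamma_{i_lj_l}<a(v_l)^2/(2(p-1))+\delta$ for all $l\le k$.

By (a), the stabilizer of $z^{k-1}$ sends $v_k$ to $\pm v_k$. Apply Lemma 5.1 to $F^{k-1}$, $z^{k-1}$ and $v_k$, and call the result $F^k$. This function is even along the line $z^{k-1}+\mathbb Rv_k$. Hence, as $t_k\to0$,
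$$\Gamma_{i_kj_k}=\frac{(F^k)'(z^k)[v_k]}{2t_k}\ \longrightarrow\ \frac12(F^k)''(z^{k-1})[v_k,v_k].$$
By (b) at the previous step and by the lemma, this limit is as close as we please to $a(v_k)^2/(2(p-1))$.

The earlier numbers $\Gamma_{i_lj_l}$ depend only on the point and on the gradient there. The lemma does not change the gradient at $z^{k-1}$. So by continuity, (a), (b) and (c) hold for small $t_k>0$.

The point $z^\nu$ has distinct coordinates. Apply Lemma 5.1 once more at this point, with $v=h$. We obtain $\tilde F$, which still satisfies (b) and (c), and for which $\tilde Q(h)<a(h)^2/(p-1)+\delta$ at $z^\nu$.

Now write (3) at $z^\nu$, with $\tilde D=\langle d,z^\nu\rangle$ and $\zeta=\tilde F'[h]+\langle d,h\rangle/\tilde D$. Take for $H$ the matrix with diagonal $\zeta h/\tilde Q(h)$, with entries $B_{i_kj_k}/(\tilde D\,\Gamma_{i_kj_k})$ at the chosen pairs, and with zeros elsewhere. This gives
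$$P-1\ \ge\ \frac{\zeta^2}{\tilde Q(h)}+\sum_k\frac{2B_{i_kj_k}^2}{\tilde D^2\,\Gamma_{i_kj_k}} .$$
Inequality (8) follows when $\delta$ and the errors in (b) are small enough. □

## 6 Proof of the Main Theorem and Examples

For a list $c_1\le\dots\le c_r$, let $B(c)$ be the block diagonal matrix with the blocks
$$\frac12\begin{pmatrix}c_{r+1-k}+c_k&c_{r+1-k}-c_k\\ c_{r+1-k}-c_k&c_{r+1-k}+c_k\end{pmatrix},\qquad k\le r/2,$$
and with the middle entry of $c$ as a block of order one if $r$ is odd. We place the block $k=1$ last. The eigenvalues of $B(c)$ are $c$. Its blocks of order two will be the pairs of Proposition 5.1, and for them $\sum4B_{i_kj_k}^2=U(c)$.

*Proof of Theorem 2.1:* The upper bounds in (ii), (iii) and (iv) follow from Proposition 3.1 and Propositions 4.1, 4.2 and 4.3. For (iv) we also use $R(b)\ge1/2$. It remains to prove the lower bounds and (i).

ii) Apply Proposition 5.1 to $B=B(b)$, $F=F_{\gamma,q}$, $p=n/\gamma$ and $h=e_n$, at a point $z$ with $z_1=\dots=z_{n-2}<z_{n-1}=z_n$. This is where $n\ge3$ is needed. The numbers $a(v_k)$ do not depend on $F$, while $\partial_nF(z)\to0$ as $\gamma\to0$ and $q\to+\infty$.

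After this limit, let $z\to(1,\dots,1)$. Then $Da(v_k)\to s(b)$ and $Da(e_n)\to M$. Since $d_n=(M+m)/2$, the lower bound follows.

i) If $n\ge3$ and $b$ is not constant, then $U(b)\ge s(b)^2$, so (ii) gives $\kappa(b)>5/4$. The other cases are Propositions 3.1 and 3.2.

iii) Let $b$ have $\lfloor n/2\rfloor$ entries equal to $m$ and the others equal to $M$. Then $U(b)/s(b)^2=\lfloor n/2\rfloor$. Let $m\to M$ in (ii).

iv) We use Proposition 5.1 with any admissible $F$ and $h=v_1$, and we drop the first term of (8). The choice $B=B(b)$, $z=(1,\dots,1)$ gives
$$\kappa(b)\ge U(b)/s(b)^2\ge V(b)/s(b)^2 .$$
This proves (iv) if $b^+=b$ or $V(b^+)=0$.

Otherwise, let $b^-$ be the list of the entries at most $M/2$. Take $B=\operatorname{diag}(b^-)\oplus B(b^+)$, and let $z$ be equal to $Z$ on the first group of indices and to 1 on the second. We need not normalize $z$, since $Da(v_k)$ is invariant under scaling. Here $D=ZS+\sum b^+_l$, and
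$$Da(v_k)=\max_\beta\frac{D\,|\beta_{i_k}-\beta_{j_k}|}{\langle\beta,z\rangle},$$
where $\beta$ runs over the permutations of $b$.

If $\beta$ keeps $b^-$ in the first group, the quotient is at most $s(b^+)$. If not, then $\langle\beta,z\rangle\ge ZM/2$, and the quotient is at most $2D/Z$. Letting $Z\to+\infty$, we obtain
$$\kappa(b)\ \ge\ \frac{U(b^+)}{\max(s(b^+),2S)^2}\ \ge\ \frac{V(b^+)}{4\,(s(b^+)+S)^2}.$$
Together with the first bound, this gives $R(b)\le5\kappa(b)$. □

*Example 6.1:* The lift $(\det A)^{1/n}$ of the geometric mean has exponent $n$ on every $W_B$. This follows from (2) and from
$$\operatorname{tr}(BH)^2\le\operatorname{tr}(BA)^2\operatorname{tr}\big((A^{-1}H)^2\big).$$
This property is very unstable. Let $n\ge4$, and let $b$ have $\lfloor n/2\rfloor$ entries equal to 1 and the others equal to 2. Apply Proposition 5.1 with $F=F_{1,1}$, $p=n$, $B=B(b)$ and $z=(1,\dots,1)$.

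We obtain a symmetric barrier which is smooth in the interior and equal to the geometric mean outside an arbitrarily thin cone about the diagonal. It has exponent $n$ on $\Omega_b$, but every exponent of its lift on $W_B$ exceeds $(n-1)\lfloor n/2\rfloor$.

*Example 6.2:* The second term of $R(b)$ cannot be omitted. Let $n=2r+1$. For $b=(\varepsilon^2,1,\dots,1)$ with $\varepsilon$ small, we have $R(b)=1-1/n$, so the loss is bounded independently of $n$. Now replace $r$ of the entries 1 by $1+\varepsilon$. The first term of $R(b)$ still tends to $1-1/n$ as $\varepsilon\to0$, but the second equals $r/(2(1+\varepsilon)^2)$. The loss is then of order $n$.

*Remark:* We have not determined the exact value of $\sup_b\kappa(b)$, nor the best factor in Corollary 3.1. Permutation invariant cones other than the orthant, which are allowed in [3], are not treated here.
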